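# The Worst-Case Cost of Inertia in DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine worst-case rates of the inertial DC algorithm of de Oliveira and Tcheou, with constant inertial parameter $\gamma$ and exactly solved subproblems. The objective is $f_1-f_2$, where $f_1$ is convex and $f_2$ is $\rho$-strongly convex. The classical DC algorithm reaches a criticality gap of order $1/N$ within $N$ iterations. We prove that, when $f_1$ is only assumed convex, every $\gamma\in(0,\rho/2)$ slows this worst-case rate to $1/\sqrt N$, and we find the exact leading constant. The exponent $1/2$ cannot be increased even if the constant may depend on the problem. When $f_1$ is $\sigma$-strongly convex and $\gamma<(\sigma+\rho)/2$, the order $1/N$ is restored. In this case we find the best constants for the gap and for the residual, which change form at $\gamma=\sqrt{\sigma\rho}$. In particular, for $\sigma=\rho=1$ the constant $16/(1-2\gamma)$ in the residual bound of de Oliveira and Tcheou can be replaced by $1+\gamma$ for all $\gamma\in[0,1]$, and by nothing smaller.

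**Keywords** DC programming · Inertial methods · Worst-case complexity · Lower bounds

**Mathematics Subject Classification (2010)** 49J52 · 90C26 · 90C60

## 1 Introduction

This work is about the speed at which critical points can be computed for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f:=f_1-f_2, \tag{1}$$

whose components $f_1,f_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex. As in [5], $f_1$ is closed and proper, and some open convex set $\Omega$ satisfies $\mathrm{Dom}(f_1)\subset\Omega\subset\mathrm{Dom}(f_2)$. A point $x$ is *critical* if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$.

The *inertial DC algorithm* (InDCA) of de Oliveira and Tcheou [5] starts from $x^{-1}=x^0\in\mathrm{Dom}(f_1)$. In its exact form it computes

$$g^k\in\partial f_2(x^k),\qquad x^{k+1}\in\arg\min_x\ f_1(x)-\langle g^k+\gamma(x^k-x^{k-1}),x\rangle . \tag{2}$$

The choice $\gamma=0$ gives the classical DC algorithm (DCA) [13], and $\gamma>0$ adds Polyak's heavy-ball force [11]. If $f_2$ is $\rho$-strongly convex, $\gamma<\rho/2$ and the initial level set is bounded, then all cluster points are critical [5, Theorem 1]. You and Niu [15] extended this to $\gamma<(\sigma+\rho)/2$, where $\sigma\ge0$ is a modulus of strong convexity of $f_1$.

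The rate in [5] is proved under a stronger hypothesis, namely $\sigma=\rho=1$. Put $G:=f(x^0)-\inf f$, and let the residual $r^k$ be the difference between $x^k$ and the point that DCA would compute from it. Following the analysis of iPiano [10], Theorem 2(b) of [5] gives

$$\min_{k<N}\|r^k\|^2\le\frac{16}{1-2\gamma}\,\frac GN\qquad(0\le\gamma<1/2). \tag{3}$$

We ask how far (3) can be improved, and what remains of the order $1/N$ when, as in the convergence theorem of [5], only $f_2$ is strongly convex.

The second question needs a measure that makes sense for $\sigma=0$. We use the standard one, the *gap*

$$T_k:=\sup_y\ \{f_1(x^k)-f_1(y)+\langle g^k,y-x^k\rangle\}. \tag{4}$$

It is the least $\epsilon$ with $g^k\in\partial_\epsilon f_1(x^k)$, and it is the Frank–Wolfe gap when $f_1$ is an indicator function. DCA satisfies $\min_{k<N}T_k\le G/N$ without any strong convexity, as shown by Abbaszadehpeivasti, de Klerk and Zamani [2] and by Yurtsever and Sra [16, Corollary 3.2].

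For rule (2) with $\rho>0$ and $G<\infty$, we prove the following.

- If $\sigma=0$ and $0<\gamma<\rho/2$, the worst case of $\min_{k<N}T_k$ is
$$(1+o(1))\ \gamma\sqrt{\frac{2}{\rho(\rho-2\gamma)}}\ \frac{G}{\sqrt N}$$
(Theorem 1). Thus any such inertia, however small, raises the worst-case number of iterations needed for a gap $\epsilon$ from order $\epsilon^{-1}$ to order $\epsilon^{-2}$.
- If $\sigma>0$ and $\gamma<(\sigma+\rho)/2$, the bound $G/N$ survives exactly when $\gamma\le\sqrt{\sigma\rho}$. We find the best constants for the gap and the residual on both sides of this value (Theorem 2). The best constant in (3) is $1+\gamma$, and it is valid up to and including $\gamma=1$ (Corollary 1).
- For $0<\gamma<\rho/2$ and each $\beta>1/2$, there is one problem in $\mathbb R^3$, with $\sigma=0$ and bounded level sets, on which $T_k$ stays above a positive multiple of $(k+1)^{-\beta}$ for all $k$ (Theorem 3).

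In all our examples $f_2$ is differentiable and the relevant subproblems have unique solutions. The lower bounds therefore do not depend on a poor choice of subgradients or on tie-breaking.

The closest earlier work concerns methods without inertia. Tight rates for DCA appear in [2, 12], and rates for the boosted DCA in [1]; our upper bounds are known for $\gamma=0$. Gratton and Toint [8] give a fixed problem on which DCA is slow in gradient norm, with iterates that tend to infinity. For the heavy-ball method itself, the negative results [6, 7, 9] concern acceleration in smooth convex minimization. We know of no earlier lower bound on the rate of (2) for $\gamma>0$, nor of an upper bound on its gap for $\sigma=0$.

Section 2 fixes the setting and shows the slowdown on a small example. Section 3 gives a general way of building hard instances. Section 4 proves the matching upper and lower bounds, Section 5 constructs the fixed slow problem, and Section 6 discusses the scope of the results.

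## 2 Notation, Definitions and an Illustrative Example

Norms are Euclidean, and $i_X$ is the indicator function of a set $X$. The following hypotheses are in force throughout.

**Assumption A1.** *The function $f_2-\frac\rho2\|\cdot\|^2$ is convex on $\Omega$, with $\rho>0$. The function $f_1-\frac\sigma2\|\cdot\|^2$ is convex, with $\sigma\ge0$.*

**Assumption A2.** *The level set $\{x:f(x)\le f(x^0)\}$ is bounded, and $\bar f:=\inf f$ is finite.*

For $\sigma=0$, A1 is the assumption of the same name in [5]. Our upper bounds use only the second half of A2.

A *run* is a sequence $\{(x^k,g^k)\}$ satisfying (2). For a run we write

$$s^k:=x^{k+1}-x^k,\qquad d^k:=\gamma s^{k-1},\qquad t_k(y):=f_1(x^k)-f_1(y)+\langle g^k,y-x^k\rangle .$$

Thus $s^{-1}=0$, $g^k+d^k\in\partial f_1(x^{k+1})$ and $T_k=\sup t_k\ge t_k(x^k)=0$.

If $\sigma>0$, then $t_k$ has a unique maximizer $y^k$, and we set $r^k:=x^k-y^k$. Strong concavity of $t_k$ gives

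$$\tfrac\sigma2\|r^k\|^2\le T_k. \tag{5}$$

For $f_1=\varphi+\frac12\|\cdot\|^2$ we have $y^k=(I+\partial\varphi)^{-1}(g^k)$, so $r^k$ is the residual $r(x^k)$ of [5, Section 4.1].

Given $\sigma,\rho,\gamma$ and $N\ge1$, the worst-case rates are

$$W_N:=\sup\ \frac1G\min_{0\le k<N}T_k,\qquad W_N^r:=\sup\ \frac{\sigma}{2G}\min_{0\le k<N}\|r^k\|^2\quad(\sigma>0).$$

The suprema range over all dimensions, all problems and starting points satisfying A1 and A2 with $G>0$, and all runs.

**Example 1** (Inertia hides a descent direction.) Let $0<\gamma<1/2$, $N\ge4$, $\delta=N^{-1/2}$ and $\theta=\gamma\delta/4$. With $X=[-1,2\sqrt N]\times[-1,1]$, define

$$f_1(z,w)=(z+w)^2-2\delta(z+w)-\theta w+\max(-w,0)+i_X(z,w),\qquad f_2(z,w)=(z+w)^2+\tfrac32w^2 .$$

The Hessian of $f_2$ has eigenvalues $1$ and $6$, so $\rho=1$. In the variables $u=z+w$ and $w$, subproblem (2) minimizes

$$u^2-(2u_k+2\delta+d_1^k)u+\omega_kw+\max(-w,0),\qquad \omega_k:=d^k_1-d^k_2-\theta-3w_k .$$

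If $0<\omega_k<1$, the unique solution is $u=u_k+\delta+d_1^k/2$, $w=0$, provided that this point is feasible.

Start at $x^0=(\delta/4,-\delta/4)$. Then $\omega_0=(3-\gamma)\delta/4$, $x^1=(\delta,0)$ and $\omega_1=\gamma\delta/4$. By induction, for $2\le k\le N$,

$$x^k=(z_k,0)\in X,\qquad \delta\le z_k-z_{k-1}\le\tfrac43\delta,\qquad \omega_k=\gamma(z_k-z_{k-1})-\theta\in(0,1).$$

For $1\le k<N$ we get $T_k\ge t_k(z_k-1,1)=\theta$. Also $T_0\ge t_0(0,0)\ge\delta/4-3\delta^2/16\ge\theta$. Finally $G<7$, because $f(x^0)<1/4$ and $\bar f\ge-2\delta(2\sqrt N+1)-\theta-3/2>-27/4$. Hence

$$\min_{k<N}T_k\ge\frac{\gamma}{4\sqrt N}\ \text{ for InDCA},\qquad\text{whereas}\qquad \min_{k<N}T_k\le\frac7N\ \text{ for DCA}.$$

The function $f_1$ is affine along a long segment from $x^k$ in the descent direction $(-1,1)$. An inertial force of order $\delta$ conceals a gap of order $\delta$ in that direction, while each step after the first lowers $f$ only by an amount of order $\delta^2$.

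## 3 A Pattern for Hard Instances

Exact constants require more freedom than Example 1 offers. We show that one may choose a different one-dimensional subproblem at each iteration.

Fix $\sigma\ge0$, $\rho>0$, $\gamma\ge0$ and $N\ge1$. A *pattern* consists of numbers $s_k$, compact intervals $I_k\supset\{0,s_k\}$ and functions $\tau_k:\mathbb R\to\mathbb R$, for $0\le k<N$. With $s_{-1}:=0$, we require that

- $\tau_k(0)=0$ and $v\mapsto\tau_k(v)+\frac\sigma2v^2$ is concave;
- $s_k$ is the unique maximizer of $\tau_k(v)+\gamma s_{k-1}v$ over $I_k$.

The *cost* of the pattern is

$$\Gamma:=\max_{0\le k<N}\Big\{\sum_{i<k}q_i(s_i)+\max_{I_k}q_k\Big\},\qquad\text{where}\quad q_k(v):=\tau_k(v)+\tfrac\rho2v^2 .$$

If $\sigma>0$, we denote by $v_k$ the maximizer of $\tau_k$ over $I_k$.

The construction below uses a second coordinate to count iterations. An auxiliary coordinate also separates the iterates in the slow example for Newton's method in [4], and a staircase of slopes is used in [2, Example 3.1].

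**Proposition 1** *For every pattern and every $\varepsilon>0$ there are a problem in $\mathbb R^2$ and a starting point, satisfying A1 and A2 with $f_2\in C^\infty$, such that $x^1,\dots,x^N$ are uniquely determined and*

$$G\le\Gamma+\varepsilon,\qquad T_k\ge\max_{I_k}\tau_k-\varepsilon\quad(0\le k<N).$$

*If $\sigma>0$, then also $\|r^k\|\ge|v_k|-\varepsilon$ for $0\le k<N$.*

*Proof* Put $z_k=\sum_{i<k}s_i$, and let $J$ be a compact interval containing all the sets $z_k+I_k$. Let $\Lambda$ exceed the Lipschitz constants on $J-z_k$ of the three functions $\tau_k$, $q_k$ and $\tau_k(v)+\gamma s_{k-1}v$. Replace $\tau_k$ by $\tau_k-\Lambda\,\mathrm{dist}(\cdot,I_k)$ and $I_k$ by $J-z_k$. This preserves the maxima and maximizers of the three functions, as well as $q_k(s_k)$. So we may assume that $I_k=J-z_k$.

Define

$$F_k(z):=-\sum_{i<k}q_i(s_i)-q_k(z-z_k),\qquad u_k(z):=F_k(z)+\tfrac\rho2z^2 .$$

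Then $F_0(0)=0$, $F_k\ge-\Gamma$ on $J$, and $u_k(z_{k+1})=u_{k+1}(z_{k+1})$ for $k<N-1$. Moreover,

$$u_k(z_k+v)-\rho z_kv=u_k(z_k)-\tau_k(v). \tag{6}$$

Hence $u_k-\frac\sigma2(\cdot)^2$ is convex, and $z_{k+1}$ is the unique minimizer over $J$ of $u_k(z)-(\rho z_k+\gamma s_{k-1})z$.

Let $M:=1+\max_{j,k}\max_J|u_j-u_k|$ and $\nu:=\max(\sigma,\rho)$. Let $\eta>0$ be small; the constants in $O(\cdot)$ below do not depend on $\eta$. Set $w_{-1}=0$ and, for $k\ge0$,

$$w_k:=k\eta,\qquad \ell_k(w):=M\big[(2k+1)w/\eta-k(k+1)\big],\qquad \beta_k:=\nu\eta-\gamma(w_k-w_{k-1}).$$

We have $\beta_k=O(\eta)$ and

$$\ell_k(w)-\ell_j(w)=M(k-j)(2w/\eta-k-j-1). \tag{7}$$

In particular, $H:=\max_{0\le j<N}\ell_j$ equals $\ell_k$ on $[w_k,w_{k+1}]$.

Write $\ell_k'$ for the slope of $\ell_k$. For small $\eta$ the numbers $\ell_k'+\beta_k$ increase with $k$. So there is a convex $h\in C^\infty(\mathbb R)$ with $h(0)=0$ such that $h'=\ell_k'+\beta_k$ on $[w_k,w_{k+1}-\eta^3]$ for each $k<N$, and $h'$ is constant to the right of $w_{N-1}$. The difference $h'-H'$ is $O(\eta)$ on these intervals. It is $O(1/\eta)$ on the rest of $[0,w_N]$, which has length $N\eta^3$. Thus $h-H=O(\eta^2)$ on $[0,w_N]$.

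Take $x^0=(0,0)$ and

$$f_1(z,w):=\max_{0\le j<N}\{u_j(z)+\ell_j(w)\}+\tfrac\nu2w^2+i_{J\times[0,w_N]}(z,w),\qquad f_2(z,w):=\tfrac\rho2z^2+\tfrac\nu2w^2+h(w).$$

Assumptions A1 and A2 hold. Let $f_{1,k}\le f_1$ be obtained by keeping only the term $j=k$ in the maximum. By (7), the choice of $M$ and the identities $u_j(z_{j+1})=u_{j+1}(z_{j+1})$,

$$f_{1,k}=f_1\quad\text{at }(z_k,w_k),\ \text{ at }(z_{k+1},w_{k+1}),\ \text{ and on }J\times\{w_k+\eta/2\}. \tag{8}$$

Suppose that $k<N$ and $x^i=(z_i,w_i)$ for $0\le i\le k$. Then

$$g^k+d^k=(\rho z_k+\gamma s_{k-1},\ \ell_k'+\nu w_{k+1}).$$

The separable function $f_{1,k}-\langle g^k+d^k,\cdot\rangle$ has the unique minimizer $(z_{k+1},w_{k+1})$. By (8) and $f_{1,k}\le f_1$, so does $f_1-\langle g^k+d^k,\cdot\rangle$. Hence $x^k=(z_k,w_k)$ for all $k\le N$.

For $z\in J$ and $w\in[w_k,w_{k+1}]$ we have

$$f(z,w)\ge F_k(z)+H(w)-h(w)\ge-\Gamma-O(\eta^2).$$

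Since $f(x^0)=0$, this gives $G\le\Gamma+O(\eta^2)$.

Finally, (6) and (8) give, for $v\in I_k$ and $b\in\mathbb R$,

$$t_k(z_k+v,w_k+b)\le\tau_k(v)+\beta_kb-\tfrac\nu2b^2,$$

with equality when $b=\eta/2$. Therefore $T_k\ge\max_{I_k}\tau_k-O(\eta^2)$. If $\sigma>0$, write $y^k=(z_k+v,w_k+b)$. Then

$$\tau_k(v)\ge T_k-\frac{\beta_k^2}{2\nu}\ge\max_{I_k}\tau_k-O(\eta^2),$$

so $v-v_k=O(\eta)$ by strong concavity. It remains to take $\eta$ small. □

Letting $\varepsilon\downarrow0$, we see that every pattern gives

$$W_N\ge\frac1\Gamma\min_k\max_{I_k}\tau_k,\qquad W_N^r\ge\frac{\sigma}{2\Gamma}\min_kv_k^2, \tag{9}$$

whenever the respective minimum is positive.

## 4 Convergence Analysis

Throughout this section,

$$\kappa:=\frac{\sigma+\rho-2\gamma}{2},\qquad E_k:=f(x^k)-\bar f+\frac{\sigma+\rho-\gamma}{2}\|s^{k-1}\|^2,\qquad e_k:=E_k-E_{k+1}.$$

Item (c) of the next lemma is the descent property of [5, Lemma 2] and [15, Lemma 3]. Item (b) keeps the comparison point free, which is what gives access to the gap.

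**Lemma 1** *For every run, every $k\ge0$ and every $y\in\mathrm{Dom}(f_1)$:*

(a) $f(x^k)-f(y)\ge t_k(y)+\frac\rho2\|y-x^k\|^2$;

(b) $f(x^k)-f(x^{k+1})\ge t_k(y)+\frac\rho2\|s^k\|^2+\langle d^k,y-x^{k+1}\rangle+\frac\sigma2\|y-x^{k+1}\|^2$;

(c) *if $\kappa>0$, then $e_k\ge\kappa\|s^{k-1}\|^2$, $\ 0\le E_k\le E_0=G$, and $\kappa\sum_{i\ge0}\|s^i\|^2\le G$.*

*Proof* Item (a) is the strong convexity inequality for $f_2$ at $x^k$. Since $g^k+d^k\in\partial f_1(x^{k+1})$,

$$t_k(x^{k+1})-t_k(y)\ge\langle d^k,y-x^{k+1}\rangle+\tfrac\sigma2\|y-x^{k+1}\|^2 .$$

Together with (a) at the point $x^{k+1}$, this proves (b). For the first claim in (c), take $y=x^k$ in (b) and use

$$\langle d^k,s^k\rangle\le\tfrac\gamma2\|s^{k-1}\|^2+\tfrac\gamma2\|s^k\|^2. \tag{10}$$

The other claims follow by summation, since $E_k\ge0$ by definition. □

### 4.1 Rate of Convergence When Only $f_2$ Is Strongly Convex

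**Theorem 1** *Assume A1 with $\sigma=0$ and A2. Let $0<\gamma<\rho/2$, and put*

$$c:=\gamma\sqrt{\frac2{\rho(\rho-2\gamma)}},\qquad B:=1+2c+\frac{\rho+2\gamma}{2(\rho-2\gamma)} .$$

*Every run satisfies*

$$\sum_{k<N}T_k\le(c\sqrt N+1+c)\,G\qquad\text{and}\qquad\sum_{k\ge0}T_k^2\le(1+\sqrt2\,c)^2G^2. \tag{11}$$

*Moreover, for all $N\ge1$,*

$$\frac{c}{\sqrt N+B}\ \le\ W_N\ \le\ \frac c{\sqrt N}+\frac{1+c}N .$$

*The lower bound holds already for problems in $\mathbb R^2$ with $f_2\in C^\infty$.*

*Proof* Note that $c=\gamma/\sqrt{\rho\kappa}$. In the supremum defining $T_k$ it suffices to consider points $y$ with $t_k(y)\ge0$. By Lemma 1(a), these satisfy $\|y-x^k\|^2\le2E_k/\rho$. Lemma 1(b) and (10) give

$$\begin{aligned}t_k(y)&\le f(x^k)-f(x^{k+1})-\tfrac\rho2\|s^k\|^2+\langle d^k,s^k\rangle-\langle d^k,y-x^k\rangle\\&\le e_k-\kappa\|s^{k-1}\|^2+\gamma\|s^{k-1}\|\,\|y-x^k\| .\end{aligned}$$

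Since $\|s^{k-1}\|^2\le e_k/\kappa$, we obtain

$$T_k\le e_k+c\sqrt{2E_ke_k}. \tag{12}$$

As $e_k\le E_k\le G$, this implies $T_k^2\le(1+\sqrt2c)^2Ge_k$. Summation proves the second bound in (11).

For the first bound, use the identity $2E_ke_k=E_k^2-E_{k+1}^2+e_k^2$ in (12) to get

$$T_k\le(1+c)e_k+c\sqrt{E_k^2-E_{k+1}^2}.$$

Sum over $k<N$ and apply the Cauchy–Schwarz inequality. This proves (11) and hence the upper bound on $W_N$.

We now choose a pattern for which these estimates are nearly equalities. Let

$$s_k:=(2\kappa)^{-1/2}(N-k)^{-1/4},\qquad a_k:=(2/\rho)^{1/2}(N-k+1)^{1/4}.$$

Take $I_0=[0,s_0]$ and $I_k=[-a_k,s_k]$ for $k\ge1$, and set

$$\tau_k(v):=-\gamma s_{k-1}v+\theta_k\big(1-|v-s_k|/s_k\big),$$

where $\theta_0=c$ and $\theta_k=\theta>0$ for $k\ge1$. This is a pattern. The right-hand side of the first inequality in (9) is continuous in $\theta$, so we may evaluate it at $\theta=0$.

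Then $\max_{I_0}\tau_0=c$, and $\max_{I_k}\tau_k=\gamma s_{k-1}a_k=c$ for $k\ge1$. The numbers $s_i$ increase with $i$ and satisfy $s_i^2\le1/(2\kappa)$. Therefore

$$\sum_{i<k}q_i(s_i)\le c+\sum_{i<k}\Big(\frac\rho2s_i^2-\gamma s_{i-1}^2\Big)=c+\kappa\sum_{i<k}s_i^2+\gamma s_{k-1}^2\le c+\sqrt N-\sqrt{N-k}+\frac\gamma{2\kappa},$$

where the last step uses $\frac12j^{-1/2}\le\sqrt j-\sqrt{j-1}$. Furthermore,

$$\max_{I_k}q_k\le c+\frac\rho2(a_k^2+s_k^2)\le c+\sqrt{N-k+1}+\frac\rho{4\kappa}.$$

Adding the two bounds gives $\Gamma\le\sqrt N+B$, and (9) completes the proof. □

### 4.2 Rate of Convergence When Both Components Are Strongly Convex

**Theorem 2** *Assume A1 with $\sigma>0$ and A2. Put*

$$K_+:=\frac{(\sigma+\gamma)^2}{\sigma(\sigma+\rho+2\gamma)},\qquad K_-:=\frac{(\sigma-\gamma)^2}{\sigma(\sigma+\rho-2\gamma)}\quad(\text{for }\kappa>0).$$

*There is $B'\ge0$, depending only on $\sigma,\rho,\gamma$, such that the following hold for all $N\ge1$.*

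(a) *If $0\le\gamma\le\sqrt{\sigma\rho}$, every run satisfies $\sum_kT_k\le G$ and $\frac\sigma2\sum_k\|r^k\|^2\le K_+G$. Moreover,*

$$W_N=\frac1N,\qquad\frac{K_+}{N+B'}\le W_N^r\le\frac{K_+}N .$$

(b) *If $\sqrt{\sigma\rho}<\gamma<(\sigma+\rho)/2$, then $K_->1$, and every run satisfies $\frac\sigma2\sum_k\|r^k\|^2\le\sum_kT_k\le K_-G$. Moreover,*

$$\frac{K_-}{N+B'}\le W_N^r\le W_N\le\frac{K_-}N .$$

*All lower bounds hold already for problems in $\mathbb R^2$ with $f_2\in C^\infty$.*

*Proof* The last two terms in Lemma 1(b) sum to at least $-\|d^k\|^2/(2\sigma)$. Taking the supremum over $y$ gives

$$f(x^k)-f(x^{k+1})\ge T_k+\frac\rho2\|s^k\|^2-\frac{\gamma^2}{2\sigma}\|s^{k-1}\|^2 .$$

Let $S:=\sum_{k<N}\|s^k\|^2$. Since $\sum_{k<N}\|s^{k-1}\|^2\le S$, summation yields

$$G\ge\sum_{k<N}T_k+\frac{\sigma\rho-\gamma^2}{2\sigma}\,S. \tag{13}$$

In case (a) the last term is nonnegative, which proves the bound on $\sum T_k$. Strong monotonicity of $\partial f_1$, applied to $g^k\in\partial f_1(y^k)$ and $g^k+d^k\in\partial f_1(x^{k+1})$, gives $\|y^k-x^{k+1}\|\le\|d^k\|/\sigma$. Hence

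$$\|r^k\|\le\|s^k\|+\frac\gamma\sigma\|s^{k-1}\|,$$

and Minkowski's inequality gives $\sum_{k<N}\|r^k\|^2\le(1+\gamma/\sigma)^2S$. Inserting this and (5) in (13), we find

$$G\ge\Big(1+\frac{\sigma\rho-\gamma^2}{(\sigma+\gamma)^2}\Big)\frac\sigma2\sum_{k<N}\|r^k\|^2=\frac1{K_+}\cdot\frac\sigma2\sum_{k<N}\|r^k\|^2 .$$

In case (b), Lemma 1(c) gives $S\le G/\kappa$. So (13) yields

$$\sum_{k<N}T_k\le\Big(1+\frac{\gamma^2-\sigma\rho}{2\sigma\kappa}\Big)G=K_-G,$$

and this expression for $K_-$ shows that $K_->1$. With (5), all upper bounds follow.

We turn to the lower bounds. Given any numbers $s_k$, put

$$b_k:=\sigma s_k-\gamma s_{k-1},\qquad\tau_k(v):=b_kv-\tfrac\sigma2v^2,\qquad I_k:=\mathrm{conv}\{0,s_k,b_k/\sigma\}.$$

This is a pattern, and

$$v_k=\frac{b_k}\sigma,\qquad q_k(s_k)=\frac{\sigma+\rho}2s_k^2-\gamma s_ks_{k-1}.$$

In case (a), let the steps alternate: $s_0=1+\gamma/\sigma$ and $s_k=(-1)^k$ for $k\ge1$. Then $|b_k|\ge\sigma+\gamma$ for all $k$, and $q_k(s_k)=(\sigma+\rho+2\gamma)/2$ for $k\ge2$. The terms $q_0(s_0)$, $q_1(s_1)$ and $\max_{I_k}q_k$ are bounded independently of $k$ and $N$. Thus $\Gamma\le(\sigma+\rho+2\gamma)(N+B')/2$ for a suitable $B'$, and (9) gives $W_N^r\ge K_+/(N+B')$.

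In case (b), let the steps keep their direction: $s_0=1+\gamma/\sigma+2\sigma/\gamma$ and $s_k=1$ for $k\ge1$. Then $|b_0|,|b_1|\ge\sigma+\gamma$. For $k\ge2$ we have $q_k(s_k)=\kappa$ and $b_k=\sigma-\gamma$, which is nonzero because $K_->1$. Thus $\Gamma\le\kappa(N+B')$ for a suitable $B'$, and (9) gives $W_N^r\ge K_-/(N+B')$.

It remains to show that $W_N\ge1/N$ in case (a). Take $s_k=1$ for all $k\ge0$, and add $\theta(1-|v-1|)$ to the function $\tau_k$ above, with $\theta>0$. The result is still a pattern. For fixed $N$ and $\theta\to\infty$ we have $\max_{I_k}\tau_k=\theta+O(1)$ and $\Gamma=N\theta+O(1)$. The claim follows from (9). □

When $\sigma=\rho$, the geometric and arithmetic means coincide and case (b) is empty. The setting of (3) is of this kind, with $K_+=(1+\gamma)/2$.

**Corollary 1** *Let $f_1=\varphi+\frac12\|\cdot\|^2$ and $f_2=\psi+\frac12\|\cdot\|^2$ with $\varphi,\psi$ convex, and assume A2. For every $\gamma\in[0,1]$, every run satisfies*

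$$\min_{k<N}\|r^k\|^2\le(1+\gamma)\,\frac{f(x^0)-\bar f}{N}\qquad\text{for all }N\ge1 .$$

*For no $\gamma\in[0,1]$ does this hold with a smaller constant in place of $1+\gamma$.*

At the value $\gamma=0.499$ used in the experiments of [5], the constant $8000$ in (3) becomes $1.499$. It nevertheless exceeds the constant $1$ of DCA for every $\gamma\in(0,1]$.

## 5 Slow Convergence on a Fixed Problem

The instances behind Theorem 1 depend on $N$. On a fixed problem, the square summability in (11) gives the slightly better rate $\min_{k<N}T_k=o(N^{-1/2})$. We now show that no power of $N$ can be gained.

The iterates must travel an infinite distance inside a bounded level set, so we place them on a fractal arc. The use of such arcs to build functions that vary while their gradient stays small goes back to Whitney [14]. We need one classical fact, supplied by the generalized von Koch curves [3, Section 4]. For each $\alpha\in(1/2,1)$ there are a map $\mathcal K:[0,1]\to\mathbb R^2$ and a constant $c_0\in(0,1]$ such that

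$$c_0|p-p'|^\alpha\le\|\mathcal K(p)-\mathcal K(p')\|\le|p-p'|^\alpha\qquad(p,p'\in[0,1]). \tag{14}$$

Below, $A_k\asymp B_k$ means that $A_k/B_k$ lies between two positive constants independent of $k$.

**Lemma 2** *Let $\mu>1/2$. There are a closed proper convex function $\Phi$ on $\mathbb R^2$, bounded below and with bounded domain, points $z^k\in\mathbb R^2$, numbers $\delta_k\in(0,1]$ with $\delta_k\asymp(k+1)^{-\mu}$, and a constant $a>0$, such that*

$$z^k\in\partial\Phi(z^{k+1}),\qquad\|z^{k+1}-z^k\|\le\delta_k,\qquad\|z^j-z^k\|\ge2a\max(\delta_j,\delta_k)\quad(j\ne k).$$

*Proof* Choose $\alpha\in(1/2,\min(\mu,1))$ and $\mathcal K$ as in (14). Put

$$b:=\frac\mu{\mu-\alpha}>1,\qquad\theta:=2\alpha-1,\qquad A:=(2/c_0^2)^{1/\theta},\qquad\lambda:=\frac1{2A}.$$

Define $P$ on $[0,1]$ by $P(0)=0$ and $P'(p)=(\lambda p^b)^\theta$. Starting from $p_0=1$, choose

$$p_{k+1}\in\arg\min_{p\in[0,1]}\ P(p)+\tfrac12\|\mathcal K(p)-\mathcal K(p_k)\|^2. \tag{15}$$

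As $P$ is strictly increasing, $h_k:=p_k-p_{k+1}\ge0$.

Suppose that $p_k>0$, and let $\bar h:=\lambda p_k^b$. Comparison with $p=p_k$ in (15) gives

$$\tfrac12c_0^2h_k^{1+\theta}\le P(p_k)-P(p_{k+1})\le\bar h^\theta h_k .$$

Hence $h_k\le A\bar h\le p_k/2$, and by induction all $p_k$ are positive.

Next compare with $p=p_k-\tilde h$, where $\tilde h:=2^{-b}\bar h\le p_k/2$. Since $P'\ge\tilde h^\theta$ on $[p_k/2,p_k]$, we get

$$\bar h^\theta h_k\ge P(p_k)-P(p_{k+1})\ge P(p_k)-P(p_k-\tilde h)-\tfrac12\tilde h^{1+\theta}\ge\tfrac12\tilde h^{1+\theta}.$$

The two comparisons show that $h_k\asymp p_k^b$.

Because $p_k/2\le p_{k+1}<p_k$, the mean value theorem gives $p_{k+1}^{1-b}-p_k^{1-b}\asymp1$. Consequently

$$p_k\asymp(k+1)^{-1/(b-1)},\qquad h_k\asymp(k+1)^{-b/(b-1)}=(k+1)^{-\mu/\alpha}.$$

Set $z^k:=\mathcal K(p_k)$ and $\delta_k:=h_k^\alpha$. For $j<k$ we have $p_j-p_k\ge\max(h_j,h_{k-1})$, and $h_{k-1}\asymp h_k$. Both distance estimates now follow from (14).

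Finally, let

$$\Psi(y):=\max_{p\in[0,1]}\ \langle y,\mathcal K(p)\rangle-P(p)-\tfrac12\|\mathcal K(p)\|^2,$$

and let $\Phi:=\Psi^*$ be its conjugate. The function $\Psi$ is convex and Lipschitz, so $\Phi$ is closed, proper and convex with bounded domain. Also $\Phi\ge-\Psi(0)$. By (15), the maximum defining $\Psi(z^k)$ is attained at $p_{k+1}$. Hence $z^{k+1}\in\partial\Psi(z^k)$, that is, $z^k\in\partial\Phi(z^{k+1})$. □

We add a third coordinate, in which the iterates oscillate and $f_1$ is very flat.

**Theorem 3** *Let $\rho>0$, $0<\gamma<\rho/2$ and $\beta>1/2$. There are a problem in $\mathbb R^3$ and a starting point satisfying A1 with $\sigma=0$ and A2, such that $f_1$ is strictly convex, $\nabla f_2$ is Lipschitz, all level sets of $f$ are bounded, and the unique run satisfies*

$$T_k\ge c_1(k+1)^{-\beta}\qquad\text{for all }k\ge0,$$

*with some constant $c_1>0$.*

*Proof* Choose $\mu\in(1/2,\beta)$ and an even integer $m\ge4$ with $\mu m/(m-1)\le\beta$. Take $\Phi$, $z^k$, $\delta_k$ and $a$ from Lemma 2. For a constant $L\ge1$ to be fixed later, set

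$$w_k:=(-1)^k\delta_k/L,\qquad x^k:=(z^k,w_k)\quad(k\ge0),\qquad x^{-1}:=x^0,$$

and define on $\mathbb R^2\times\mathbb R$

$$f_1(z,w):=L\Phi(z)+\frac12\|z\|^2+\frac{w^m}m,\qquad Q(z,w):=\frac{L+1}2\|z\|^2+\frac L2w^2 .$$

The function $f_1$ is strictly convex, and

$$\pi^k:=(Lz^k+z^{k+1},\ w_{k+1}^{m-1})\in\partial f_1(x^{k+1}).$$

We obtain $f_2$ by correcting the gradient of $Q$ at each $x^k$ by the vector

$$\xi^k:=\pi^k-\gamma(x^k-x^{k-1})-\nabla Q(x^k)=(z^{k+1}-z^k,\ w_{k+1}^{m-1}-Lw_k)-\gamma(x^k-x^{k-1}).$$

Since $\delta_{k+1}\asymp\delta_k$ and $|w_k|\le L|w_k|=\delta_k\le1$, we have $\|\xi^k\|\le C\delta_k$ with $C$ independent of $k$ and $L$.

Let $\chi\in C^\infty(\mathbb R^3)$ be supported in the open unit ball and equal to $1$ near the origin. Put

$$R(x):=\sum_{k\ge0}\langle\xi^k,x-x^k\rangle\,\chi\Big(\frac{x-x^k}{a\delta_k}\Big).$$

By Lemma 2 the summands have disjoint supports. The $k$th summand is $O(\delta_k^2)$, its gradient is $O(\delta_k)$, and its Hessian has norm at most a constant $C'$ independent of $k$ and $L$. So the partial sums have $C'$-Lipschitz gradients, and they converge uniformly together with their gradients. It follows that $R$ is bounded, $\nabla R$ is $C'$-Lipschitz, and $\nabla R(x^k)=\xi^k$.

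Now fix $L:=1+\rho+C'$ and $f_2:=Q+R$. Then $f_2$ is $\rho$-strongly convex with Lipschitz gradient, and

$$\nabla f_2(x^k)+\gamma(x^k-x^{k-1})=\pi^k\in\partial f_1(x^{k+1}).$$

Thus $\{x^k\}$ is a run. It is the only run from $x^0$, by strict convexity of $f_1$.

On $\mathrm{Dom}(f_1)$ the variable $z$ is bounded, and $f(z,w)\ge w^m/m-Lw^2/2-C''$ for some constant $C''$. Hence $f$ is bounded below and has bounded level sets.

The last coordinate of $\nabla f_2(x^k)$ is

$$\zeta_k:=w_{k+1}^{m-1}-\gamma(w_k-w_{k-1}),\qquad\text{where }w_{-1}=w_0 .$$

Since the $w_k$ alternate in sign for $k\ge0$, the number $\zeta_k$ is nonzero and has the sign opposite to $w_k$. For $k\ge1$ we also have $|\zeta_k|\ge\gamma\delta_k/L$. Varying only the last coordinate in (4), we obtain

$$T_k\ge\frac{w_k^m}m-\zeta_kw_k+\sup_w\Big\{\zeta_kw-\frac{w^m}m\Big\}\ge\frac{m-1}m\,|\zeta_k|^{m/(m-1)} .$$

The result follows from $\delta_k\asymp(k+1)^{-\mu}$ and $\mu m/(m-1)\le\beta$. □

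On this same problem, the gaps of DCA are summable from every starting point in $\mathrm{Dom}(f_1)$, by Lemma 1(b) with $\gamma=0$. For $\beta\le1$, those of the inertial run above are not.

## 6 Concluding Remarks

Strong convexity of $f_2$ is enough for the cluster points of InDCA to be critical when $\gamma<\rho/2$, but it does not preserve the $1/N$ rate of DCA for the gap. Strong convexity of $f_1$ restores that rate, and the bound $G/N$ itself holds for $\gamma\le\sqrt{\sigma\rho}$. The slowdown is specific to the gap: the squared step lengths remain summable by Lemma 1(c).

These are worst-case statements, and they do not conflict with the gains observed in [5]. In the denoising model of that paper one has $\sigma\ge\rho$, so Theorem 2(a) covers every $\gamma\le\rho$.

An exact step satisfies the inexactness conditions of [5, Algorithm 1], so our lower bounds apply to that more general scheme as well. The upper bounds have been proved here only for exact steps and constant $\gamma$.
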